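# Surprisal-Normalized GRPO: Entropy Replaces the Horizon in Language-Model Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationarity guarantees for Group Relative Policy Optimization (GRPO) under a Lipschitz token score grow with the maximum response length $T$. The coefficient is $T$ for the trajectory-corrected TIC-GRPO and $T^{3/2}$ for its token-level comparator. Both bounds charge a nearly forced token as much as a fair coin, and we ask what such tokens really cost. Under the same regularity assumption, we replace $T$ by $H+\log(eT|\mathcal V|)$, where $H$ is the entropy of a whole response along the run and $\mathcal V$ is the vocabulary. It suffices to divide the update by the mini-batch's mean surprisal plus this logarithm. One step size then works at every entropy level, for trajectory-level caps, token-level caps, and PPO clipping, even when rollouts are reused. The theorem also covers the sampled-token normalization used in practice. Two constructions show that the offset must have order $\log T$ and that the theorem's batch-size term is tight up to logarithms.

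## 1 Introduction

Reward-based post-training of language models often uses GRPO [2], which applies the clipped update of Proximal Policy Optimization (PPO) [3] to rewards centered within groups of responses. Pang, Luo and Jin [1] analyze such updates when rewards are bounded and each token score is Lipschitz in the parameter. Their main comparison concerns the response horizon. A capped trajectory ratio (TIC-GRPO) gives a stationarity coefficient $T$, while capped token ratios (GRPO$_2$) give $T^{3/2}$.

In that analysis a padding token is free, but a token of probability $0.9999$ pays the full price. Most tokens in reasoning traces have low entropy [6]. The variance estimate in [1] suggests a saving, because it bounds each squared score by an entropy before bounding the entropy by $\log|\mathcal V|$. However, the step size is set by curvature, and the curvature estimate has no such intermediate step. Is length or entropy the quantity that governs these algorithms?

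We show that entropy governs them once the update is suitably normalized, and that length contributes only an additive logarithm. The algorithmic change is to divide by the mean *surprisal* of the sampled responses plus $\lambda=\log(eT|\mathcal V|)$. This uses only log probabilities that are already stored for the importance ratios.

The mechanism is that next-token probabilities sum to one. Unlikely tokens have smooth log probabilities, so their probabilities have small second derivatives, and the likely token inherits this small curvature. A stopping argument carries the estimate through a denominator that may be heavy-tailed and is correlated with the numerator. After $N$ blocks of $K$ updates with $B$ prompts each, the squared average gradient norm is
$$
\mathcal O\!\left((\bar H+\lambda)\left(\frac1N+\frac{\log^2(eKB)}{B}\right)\right),
$$
where $\bar H$ is the response entropy averaged over the run.

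**Contributions.** We prove a global ascent inequality whose constant is the *current* entropy plus $\lambda$, for arbitrary policies with Lipschitz scores. We derive one convergence theorem for three weighting rules and three denominators. It includes sampled-token normalization with rollout reuse, which [1] uses experimentally but leaves outside its theory. It also removes the horizon gap between the two capped methods and needs no inverse-probability moments for PPO clipping. Lower bounds account for the logarithmic offset and the term in $1/B$.

**Related work.** The closest work is [1], from which we take the model, the weighting rules, and the score second-moment estimate. Its asynchronous extension [7] also measures curvature and variance through $T$. General policy-gradient analyses use a global smoothness constant [8]. Variance reduction improves the accuracy exponent by changing the estimator [9], whereas we keep the estimator and study the horizon.

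For softmax parameterizations, entropy bounds the policy-gradient norm [10], and Rényi entropy determines the mean squared logit score [11]. These are first-derivative statements. Steps adapted to non-uniform smoothness were developed for tabular softmax policies in [12]. Ge et al. [13] bound curvature by reward variance for log-linear policies with a unique correct answer. Our curvature bound assumes no particular parameterization or reward structure. Batch-level denominators appear in DAPO [4] and Dr. GRPO [5], and their aggregation biases are discussed in [14].

The proofs use three known devices: self-bounding of nonnegative smooth functions [15], Barron's code-length inequality [16], and trimming at a quantile of order $(\log B)/B$, as in robust mean estimation [17]. Trimming occurs only in our analysis.

## 2 Preliminaries and group-relative updates

### 2.1 Reinforcement learning setup

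Let $\theta\in\mathbb R^l$ and $|\mathcal V|\ge2$. A prompt $c$ is drawn from a fixed law. The policy emits tokens with probabilities $\pi_\theta(a_t\mid s_{t-1})$, where $s_{t-1}=(c,a_{<t})$. The prefix determines whether the response has ended, and a complete response $x$ has length $1\le|x|\le T$. Token sums run over $t\le|x|$. For a terminal reward $r$, write
$$
J(\theta)=\mathbb E_\theta[r],\qquad g_t^\theta=\nabla\log\pi_\theta(a_t\mid s_{t-1}),\qquad G^\theta=\sum_tg_t^\theta,
$$
so that $\nabla J(\theta)=\mathbb E_\theta[rG^\theta]$.

### 2.2 Review of the three weighting rules

A *group* consists of a prompt and $M\ge2$ conditionally independent responses from an old policy. A response's advantage $A$ is its reward minus the empirical mean reward of its group. Let $\rho_t$ be the ratio of the current to the old probability of token $t$, and let $\rho=\prod_t\rho_t$. For a cap $c_+\ge1$, the score features are
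$$
F^\theta_{\rm TIC}=\min\{\rho,c_+\}G^\theta,\qquad
F^\theta_{{\rm GRPO}_2}=\sum_t\min\{\rho_t,c_+\}g_t^\theta,\qquad
F^\theta_{\rm clip}=\sum_tw_tg_t^\theta. \tag{1}
$$
The PPO multiplier $w_t$ equals $\rho_t\mathbf 1\{\rho_t\le1+\epsilon_{\rm high}\}$ if $A\ge0$, and $\rho_t\mathbf 1\{\rho_t\ge1-\epsilon_{\rm low}\}$ otherwise. Both margins are positive, and any value in $[0,\rho_t]$ is allowed at a threshold. Put $\omega=c_+$ for the capped rules and $\omega=1/\min\{1,\epsilon_{\rm low},\epsilon_{\rm high}\}$ for clipping.

## 3 Surprisal-normalized GRPO

**Surprisal and entropy.** Define
$$
\iota_t^\theta=-\log\pi_\theta(a_t\mid s_{t-1}),\qquad \iota^\theta=\sum_t\iota_t^\theta,\qquad H(\theta)=\mathbb E_\theta[\iota^\theta],\qquad\lambda=\log(eT|\mathcal V|).
$$
Thus $H(\theta)$ is the entropy of a response given its prompt, and $H(\theta)\le\log|\mathcal V|\,\mathbb E_\theta|x|$. Scores and surprisals without a superscript are evaluated at the old policy.

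**The update.** Block $n$ has old parameter $\theta_{n,0}$ and $K$ inner steps, after which $\theta_{n+1,0}=\theta_{n,K}$. Let $\langle\cdot\rangle$ denote the average over the responses in the current mini-batch. For any feature in (1), set
$$
\theta_{n,k+1}=\theta_{n,k}+\eta\,\frac{\langle AF^{\theta_{n,k}}\rangle}{D}. \tag{2}
$$
Surprisal normalization takes $D=D^{\rm sur}:=\lambda+\langle\iota\rangle$. The denominator is shared by the whole mini-batch and is not differentiated.

**Length-based comparators.** We also treat
$$
D^{\rm tok}=2\lambda\langle|x|\rangle,\qquad D^{\max}=5T\log|\mathcal V|.
$$
After rescaling $\eta$, these are the sampled-token and maximum-length normalizations of [1]. For each denominator, $\bar D(\theta)$ denotes its mean when the old parameter is $\theta$. In particular, $\bar D^{\rm sur}=H+\lambda$, and $\bar D\ge H$ in all three cases.

## 4 Entropy analysis and local score structure

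We retain the two regularity assumptions of [1].

**Assumption 4.1 (Lipschitz score).** Every token score $g_t^\theta$ is $L$-Lipschitz on $\mathbb R^l$.

**Assumption 4.2 (Bounded rewards and common support).** Rewards satisfy $|r|\le R$. At each prefix, the set of tokens with positive probability does not depend on $\theta$.

Given the history at the start of a block, each of its mini-batches is distributed as $B$ independent groups from the old policy. The joint law of the $K$ mini-batches is arbitrary, so they may be fresh, overlapping, or identical. The protocol of [1] instead requires fresh mini-batches and allows dependence between groups.

### 4.1 Nearly forced tokens and curvature

The objective has a $2RLT$-Lipschitz gradient [1, Lemma B.3]. In the resulting ascent inequality, $T$ can be replaced by a quantity evaluated at the starting point alone.

**Proposition 4.1 (Entropy controls curvature, informal).** For all $\theta,\delta\in\mathbb R^l$,
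$$
|J(\theta+\delta)-J(\theta)-\nabla J(\theta)^\top\delta|\le\mathcal O\big(RL\,(H(\theta)+\lambda)\,\|\delta\|^2\big).
$$

The full statement is Proposition A.4. Its main ingredient, Lemma A.2, shows that a likely token's score has a small Lipschitz constant within distance $(L\lambda)^{-1/2}$. Over that distance, the unlikely tokens cannot collectively become likely.

### 4.2 Sampled denominators

Proposition 4.1 suggests dividing by $H+\lambda$, but a mini-batch need not estimate this quantity well. Rare responses can carry almost all the entropy, in which case the sampled denominator is usually much too small.

We therefore prove the ascent inequality with a trimmed gradient and a trimmed entropy, at an additive cost of the order of the discarded probability. The sampled denominator dominates the trimmed entropy, up to a constant, with high probability. A discarded response that does appear in the batch enlarges the denominator enough to control its own score. No tail assumption on length or surprisal is needed.

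## 5 Convergence guarantees

### 5.1 Convergence with sampled denominators and reuse

We measure stationarity at the policies that generate rollouts:
$$
\mathcal S_N=\frac1N\sum_{n=1}^N\mathbb E\,\frac{\|\nabla J(\theta_{n,0})\|^2}{\bar D(\theta_{n,0})}.
$$

**Theorem 5.1 (Convergence, informal).** Take any rule in (1), any of the three denominators, and $\eta=\tau_0/(\omega RLK)$, where $\tau_0>0$ is universal. Then
$$
\mathcal S_N=\mathcal O\!\left(R^2L\left(\frac\omega N+\frac{\omega^2\log^2(eKB)}B\right)\right),
$$
with a universal implied constant.

Theorem B.1 covers every smaller step as well. By Cauchy–Schwarz,
$$
\Big(\frac1N\sum_n\mathbb E\|\nabla J(\theta_{n,0})\|\Big)^2\le\mathcal S_N\cdot\frac1N\sum_n\mathbb E\bar D(\theta_{n,0}),
$$
which gives the bound in the introduction.

The table lists response counts sufficient for an average gradient norm of at most $\varepsilon$. Here $R,L,\omega,K,M,|\mathcal V|$ are fixed, $\bar\ell$ and $\bar H$ bound the run-averaged mean length and entropy, and $\widetilde{\mathcal O}$ hides logarithms of its argument.

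| Rule | Denominator | Responses | Source |
|---|---|---|---|
| GRPO$_2$ | maximum length | $\mathcal O(T^3\varepsilon^{-4})$ | [1] |
| TIC-GRPO | maximum length | $\mathcal O(T^2\varepsilon^{-4})$ | [1] |
| all three | maximum length | $\widetilde{\mathcal O}(T^2\varepsilon^{-4})$ | Theorem 5.1 |
| all three | sampled tokens | $\widetilde{\mathcal O}((\lambda\bar\ell)^2\varepsilon^{-4})$ | Theorem 5.1 |
| all three | surprisal | $\widetilde{\mathcal O}((\bar H+\lambda)^2\varepsilon^{-4})$ | Theorem 5.1 |

When $\bar H=\mathcal O(\log T)$, polynomial dependence on the horizon becomes polylogarithmic.

The third row is consistent with the variance separation in [1]. That separation uses old and current parameters at distance of order $L^{-1/2}$. A block with denominator $D^{\max}$ typically moves only $\mathcal O((LT)^{-1/2})$.

The bounds of [1] retain some advantages. They include inner iterates, have no $\log|\mathcal V|$ in the $1/N$ term, and tend to zero at fixed $B$ as $N$ grows. Proposition 5.3 shows that sampled-token normalization cannot have the last property.

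### 5.2 Lower bounds and tightness

**Proposition 5.2 (The logarithmic offset is necessary, informal).** Fix any step size and replace $\lambda$ in $D^{\rm sur}$ by an offset of order $o(\log T)$. For large $T$, there are a binary-token instance and an initial point from which the gradient stays bounded away from zero in the infinite-batch limit.

In the construction, many individually negligible token probabilities rise together. They create a drop in reward over a distance of order $(\log T)^{-1/2}$, and the entropy just before the drop is too small to signal it.

**Proposition 5.3 (Sampled-token normalization has a floor, informal).** For every $B\ge2$, there is an instance with mean response length $3$ on which sampled-token normalization has long-run average squared gradient $\Omega(R^2L/B)$, however small the constant step.

Propositions C.1 and C.2 give the precise statements.

## 6 Conclusion

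For policies with Lipschitz token scores, the effective horizon of a group-relative update is the response entropy plus $\log(eT|\mathcal V|)$. Dividing by sampled surprisal adapts to this quantity for all three weighting rules, and the $\log T$ offset cannot be reduced in order. The results concern gradient ascent with a batch-level denominator. We have not analyzed per-response normalization or Adam, optimized constants, or run experiments.

## Appendix A. Local score regularity and objective geometry

Replacing $\theta$ by $\sqrt L\,\theta$ and $r$ by $r/R$ turns $\eta$ into $RL\eta$, divides $\|\nabla J\|^2$ by $R^2L$, and preserves the denominators. We therefore take $R=L=1$ throughout the appendices, except in the statement of Theorem B.1. The letter $C$ denotes universal constants that may change between occurrences.

Fix an old parameter $\theta_0$, take expectations under its policy, and write $H=H(\theta_0)$ and $\mu_c=\mathbb E[r\mid c]$. Define
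$$
\mathcal U=\{\theta:\|\theta-\theta_0\|\le\lambda^{-1/2}\},\qquad d=\lambda+\iota,\qquad h_t=\mathbb E[\min\{\iota_t,\lambda\}\mid s_{t-1}],\qquad h=\sum_th_t.
$$

**Lemma A.1 (Self-bounding).** Every supported token satisfies $\|g_t^\theta\|^2\le2\iota_t^\theta$, and $\mathbb E\|G\|^2\le2H$. For $\theta\in\mathcal U$ and $0\le u\le\iota_t$,
$$
\iota_t^\theta\ge u-\sqrt{2u/\lambda}. \tag{3}
$$

*Proof.* The first two claims follow as in [1, Lemma B.1]. A unit gradient step decreases the nonnegative $1$-smooth function $\iota_t^\theta$ by at least $\|g_t^\theta\|^2/2$. The scores $g_t$ are martingale differences, so their second moments add.

By the first claim, $\sqrt{\iota_t^\theta}$ is $2^{-1/2}$-Lipschitz. Hence $\iota_t^\theta\ge(\sqrt u-(2\lambda)^{-1/2})_+^2$ on $\mathcal U$, which implies (3). ∎

**Lemma A.2 (Likely tokens have little curvature).** For a universal $C_0\ge2$, the score $g_t^\theta$ is Lipschitz on $\mathcal U$ with constant
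$$
\kappa_t=C_0(\iota_t+h_t+\lambda/T).
$$
Consequently, $G^\theta$ is Lipschitz on $\mathcal U$ with constant $\kappa=\sum_t\kappa_t\le C_0(d+h)$.

*Proof.* If $\iota_t\ge\log2$, the global constant $1\le2\iota_t$ suffices. Otherwise fix the prefix and call the sampled token $a^*$. Every other supported token $a$ has
$$
u_a:=\min\{-\log\pi_{\theta_0}(a),\lambda\}\ge\log2.
$$
By (3), its surprisal is at least $u_a-\sqrt2$ throughout $\mathcal U$. Since $(1+u)e^{-u}$ decreases on $[0,\infty)$, self-bounding gives, on $\mathcal U$,
$$
\pi_\theta(a)\big(1+\|\nabla\log\pi_\theta(a)\|^2\big)\le2e^{\sqrt2}(1+u_a)e^{-u_a}\le\gamma_a:=C\big(\pi_{\theta_0}(a)u_a+\lambda e^{-\lambda}\big).
$$
The left side bounds $\pi_\theta(a)$ and $\|\nabla\pi_\theta(a)\|$. It also bounds the almost-everywhere derivative of $\nabla\pi_\theta(a)=\pi_\theta(a)\nabla\log\pi_\theta(a)$ along unit-speed segments.

Put $\gamma=\sum_{a\ne a^*}\gamma_a\le C(h_t+\lambda/T)$. Because the probabilities sum to one, on $\mathcal U$ we have $\pi_\theta(a^*)\ge1-\gamma$, and $\nabla\pi_\theta(a^*)$ is $\gamma$-Lipschitz with norm at most $\gamma$. If $\gamma\le1/2$, the quotient $\nabla\pi_\theta(a^*)/\pi_\theta(a^*)$ has Lipschitz constant at most $2\gamma+4\gamma^2\le4\gamma$. If $\gamma>1/2$, the global constant is at most $2\gamma$. ∎

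For $y\in[\lambda,\infty]$, let $\sigma$ be the first $t$ with $\lambda+\iota_1+\dots+\iota_t>y$, or $|x|$ if there is none. A subscript $\le\sigma$ restricts a token sum or product to $t\le\sigma$. Set $m(y)=\mathbb E\min\{d,y\}$, so that $m(y)\ge\lambda$.

**Lemma A.3 (Stopped score moments).** We have
$$
\mathbb E\|G_{\le\sigma}\|^2\le2m(y),\qquad\mathbb E\kappa_{\le\sigma}\le3C_0m(y). \tag{4}
$$
For a mini-batch and every $u>0$,
$$
\mathbb E\big[\langle\|G\|^2\rangle\mathbf 1\{\langle d\rangle\le u\}\big]\le2u. \tag{5}
$$

*Proof.* A union bound gives $\mathbb P(\max_t\iota_t>u)\le T|\mathcal V|e^{-u}$, so $\mathbb E\max_t\iota_t\le\lambda$. Pathwise,
$$
\iota_{\le\sigma}\le\min\{d,y\}-\lambda+\max_t\iota_t.
$$
Thus $\mathbb E\iota_{\le\sigma}\le m(y)$. The event $\{t\le\sigma\}$ is determined by $s_{t-1}$. Therefore $\mathbb E\|G_{\le\sigma}\|^2\le2\mathbb E\iota_{\le\sigma}$ and $\mathbb Eh_{\le\sigma}\le\mathbb E\iota_{\le\sigma}$, which proves (4).

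The same argument applies conditionally on the prompt. Since $\sigma=|x|$ when $d\le y$,
$$
\mathbb E[\|G\|^2\mathbf 1\{d\le y\}\mid c]\le2\mathbb E[\min\{d,y\}\mid c].
$$
This also holds for $0\le y<\lambda$, when the left side vanishes.

Now condition on the batch's prompts and reveal its $BM$ responses in order. Apply the last inequality to response $i$ with $y_i=(BMu-\sum_{j<i}d_j)_+$. The event $\langle d\rangle\le u$ implies $d_i\le y_i$ for all $i$, and $\sum_i\min\{d_i,y_i\}\le BMu$ always holds. Summing over $i$ proves (5). ∎

For $q\in(0,1)$, choose $y>\lambda$ with $m(y)=qy$. This is possible because $m(y)/y$ is continuous, equals one at $\lambda$, and tends to zero. For $q=0$, take $y=\infty$. Define
$$
m=m(y),\qquad I=\mathbf 1\{d\le y,\ \|G\|^2\le y\},\qquad v=\mathbb E[(r-\mu_c)GI]. \tag{6}
$$

**Proposition A.4 (Trimmed ascent inequality).** For $q\in[0,1)$,
$$
\mathbb P(I=0)\le3q,\qquad\mathbb E[\|G\|^2I]\le2m,\qquad\|v\|^2\le2m,\qquad\|\nabla J(\theta_0)-v\|^2\le24qH. \tag{7}
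$$
For every $\delta\in\mathbb R^l$,
$$
|J(\theta_0+\delta)-J(\theta_0)-v^\top\delta|\le C(m\|\delta\|^2+q). \tag{8}
$$
At $q=0$ we have $v=\nabla J(\theta_0)$ and $m=H+\lambda$, which gives Proposition 4.1.

*Proof.* By (4), $\mathbb E[\|G\|^2\mathbf 1\{d\le y\}]\le2m$. Markov's inequality gives $\mathbb P(d>y)\le q$ and $\mathbb P(d\le y,\|G\|^2>y)\le2q$. The last two bounds in (7) follow from Cauchy–Schwarz, using $\mathbb E(r-\mu_c)^2\le1$, $|r-\mu_c|\le2$, and $\mathbb E\|G\|^2\le2H$.

If $\|\delta\|>\lambda^{-1/2}$, then $m\|\delta\|^2>1$. The left side of (8) is then at most $2+\sqrt{2m}\|\delta\|\le4m\|\delta\|^2$.

Otherwise, evaluate the ratios at $\theta_0+\delta\in\mathcal U$. Lemma A.2 gives
$$
|\log\rho_{\le\sigma}-G_{\le\sigma}^\top\delta|\le\tfrac12\kappa_{\le\sigma}\|\delta\|^2.
$$
Optional stopping gives $\mathbb E\rho_{\le\sigma}=1$ and $\mathbb EG_{\le\sigma}=0$. Hence the nonnegative variable $\rho_{\le\sigma}-1-\log\rho_{\le\sigma}$ has mean at most $\frac12\|\delta\|^2\mathbb E\kappa_{\le\sigma}$. By the triangle inequality and (4),
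$$
\mathbb E|\rho_{\le\sigma}-1-G_{\le\sigma}^\top\delta|\le Cm\|\delta\|^2. \tag{9}
$$
Stopped and unstopped quantities agree when $I=1$. Since $\rho$ and $\rho_{\le\sigma}$ both have mean one,
$$
\mathbb E[\rho(1-I)]=\mathbb E[\rho_{\le\sigma}(1-I)]\le3q+\sqrt{6qm}\,\|\delta\|+Cm\|\delta\|^2. \tag{10}
$$
Finally,
$$
J(\theta_0+\delta)-J(\theta_0)-v^\top\delta=\mathbb E[(r-\mu_c)(\rho-1-G^\top\delta)I]+\mathbb E[(r-\mu_c)(\rho-1)(1-I)].
$$
Bound the first term by (9), and the second by (7) and (10). ∎

## Appendix B. Sampled denominators and block convergence

**Theorem B.1 (Convergence).** There are universal constants $\tau_0,C>0$ with the following property. Under Assumptions 4.1–4.2 and the protocol of Section 4, run (2) with any feature in (1) and with denominator $D^{\rm sur}$, $D^{\rm tok}$, or $D^{\max}$. For every initial point, all $N,K,B\ge1$, $M\ge2$, and $0<\eta\le\tau_0/(\omega RLK)$,
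$$
\mathcal S_N\le CR^2L\left[\frac1{RLK\eta}\left(\frac1N+\frac{\log(eKB)}B\right)+\frac{\omega^2\log^2(eKB)}B\right].
$$

We condition on the start of one block and drop its index. The subscript $k$ identifies a mini-batch.

### B.1 Stability of the weighted score features

Let $b=\sum_te^{\iota_t/4}\mathbf 1\{\iota_t>4\lambda\}$. Cauchy–Schwarz over the token positions gives
$$
\mathbb Eb^2\le T\,\mathbb E\sum_te^{\iota_t/2}\mathbf 1\{\iota_t>4\lambda\}\le T^2|\mathcal V|e^{-2\lambda}\le1.
$$

**Lemma B.2 (Pathwise stability).** For $\theta\in\mathcal U$ and $\delta=\|\theta-\theta_0\|$, each feature in (1) satisfies
$$
\|F^\theta-G\|\le C\omega\Big(\delta(d+h+b)+\min\{\delta\|G\|^2,\|G\|\}\Big).
$$

*Proof.* Suppose a weight satisfies $0\le w\le\bar w$ and $|w-1|\le\bar w\min\{1,|\log\rho|\}$. Lemma A.2 gives $|\log\rho|\le\delta\|G\|+\kappa\delta^2/2$, and hence
$$
|w-1|\le\bar w\min\{1,\delta\|G\|+\delta\sqrt\kappa\}.
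$$
Writing $wG^\theta-G=w(G^\theta-G)+(w-1)G$, we obtain
$$
\|wG^\theta-G\|\le2\bar w\big(\kappa\delta+\min\{\delta\|G\|^2,\|G\|\}\big). \tag{11}
$$
The capped ratio satisfies the hypothesis with $\bar w=c_+$, which settles TIC-GRPO.

The same calculation applies to a single token. Since $\|g_t\|^2\le\kappa_t$, the right side of (11) is then at most $4\bar w\kappa_t\delta$. Summing over tokens settles GRPO$_2$.

For clipping, (3) gives $\rho_t\le\bar\rho_t:=\exp\sqrt{2\iota_t/\lambda}$. We have $0\le w_t\le\rho_t$, and $w_t\ne\rho_t$ implies $|\rho_t-1|\ge1/\omega$. For either sign of the advantage, it follows that
$$
|w_t-1|\le\omega|\rho_t-1|\le\omega\bar\rho_t\min\{1,|\log\rho_t|\}.
$$
We may thus take $\bar w=\omega\bar\rho_t$. If $\iota_t\le4\lambda$, then $\bar\rho_t\le e^{\sqrt8}$. Otherwise $\kappa_t\le2C_0\iota_t$, and so $\bar\rho_t\kappa_t\le2C_0\iota_te^{\sqrt{2\iota_t}}\le Ce^{\iota_t/4}$. Summing over tokens completes the proof. ∎

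### B.2 A good event for the mini-batches

Set $q=8\log(eKB)/B$. If $q\ge1$, the theorem follows from $\|\nabla J\|^2\le2H\le2\bar D$. Assume $q<1$, so that $B>8$, and define $y,m,I,v$ as in (6). Write $\hat d_k=\langle d\rangle_k$.

Let $\mathcal E$ be the event that $\sum_k\langle b\rangle_k\le2K$ and that, for every $k$,
$$
\hat d_k\ge\frac m2,\qquad\langle1-I\rangle_k\le6q,\qquad\langle\|G\|^2I\rangle_k\le4m,\qquad\langle h\rangle_k\le2\hat d_k,\qquad D_k\ge\hat d_k. \tag{12}
$$

**Lemma B.3.** $\mathbb P(\mathcal E^c)\le3/B\le1/2$.

*Proof.* Let $Y$ be an average of $B$ independent $[0,1]$ variables with mean $\mu$. The Chernoff bounds state that $\mathbb P(Y\le\mu/2)\le e^{-B\mu/8}$, and that $\mathbb P(Y\ge2\mu')\le e^{-B\mu'/3}$ for $\mu'\ge\mu$. Apply them to the group averages of $\min\{d,y\}/y$, $1-I$, and $\|G\|^2I/y$. Their means are $q$, at most $3q$, and at most $2q$. Each of the first three conditions in (12) thus fails with probability at most $e^{-Bq/8}=1/(eKB)$.

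Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb E[e^{-\iota_t/\lambda}\mid s_{t-1}]\le e^{-h_t/(2\lambda)}$. Iterating gives $\mathbb E[e^{(h/2-\iota)/\lambda}\mid c]\le1$. Multiply over the conditionally independent responses and apply Markov's inequality. The fourth condition fails with probability at most $e^{-BM}$.

The fifth condition is an equality for $D^{\rm sur}$. For the other denominators, note that the responses to a prompt form a prefix-free set. Kraft's inequality gives $\mathbb E[e^\iota|\mathcal V|^{-|x|}\mid c]\le1$. Except with probability $e^{-BM}$, therefore,
$$
\hat d_k\le\lambda+1+\log|\mathcal V|\,\langle|x|\rangle_k\le\min\{D_k^{\rm tok},D^{\max}\}.
$$

Finally, $K^{-1}\sum_k\langle b\rangle_k$ has mean at most one. By Jensen's inequality, its variance is at most $1/B$ under any dependence between mini-batches. It thus exceeds two with probability at most $1/B$. Since $e^{-BM}\le1/(eKB)$, the total failure probability is at most $5/(eB)+1/B\le3/B$. ∎

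### B.3 Pathwise block ascent

Put $\beta=1-1/M\ge1/2$ and $\tau=\omega K\eta\le\tau_0$. Define
$$
\alpha_k=\frac\eta{D_k},\qquad\xi_k=\langle AGI\rangle_k-\beta v,\qquad W_k=\langle\|G\|(1-I)\rangle_k.
$$
An advantage equals $\beta$ times the difference between the response's reward and the mean of the other rewards in its group. Hence $\mathbb E\xi_k=0$. Independence of groups, $|A|\le2$, and (7) give $\mathbb E\|\xi_k\|^2\le8m/B$.

Work on $\mathcal E$ for the rest of this subsection. Then $\alpha_k\le\eta/\hat d_k$ and $\alpha:=\sum_k\alpha_k\le2\tau/m$. If $\theta_k\in\mathcal U$, Lemma B.2 gives
$$
\|F^{\theta_k}-GI\|\le C\omega\Big(\|\theta_k-\theta_0\|(d+h+b+\|G\|^2I)+\|G\|(1-I)\Big).
$$
By (12), $\langle d+h+b+\|G\|^2I\rangle_k\le11\hat d_k(1+\langle b\rangle_k)$. Consequently, for a universal $C_1$,
$$
\|\theta_{k+1}-\theta_k-\alpha_k\beta v\|\le C_1\omega\eta(1+\langle b\rangle_k)\|\theta_k-\theta_0\|+C_1\omega\alpha_k(\|\xi_k\|+W_k). \tag{13}
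$$
Let $Z=C_1\omega\sum_k\alpha_k(\|\xi_k\|+W_k)$ and $\Delta=2(\alpha\|v\|+Z)$. We claim that, for sufficiently small $\tau_0$,
$$
J(\theta_K)-J(\theta_0)\ge\tfrac14\alpha\|v\|^2-C(\|v\|Z+mZ^2+q). \tag{14}
$$

*Case $\Delta\le\lambda^{-1/2}$.* The coefficients of $\|\theta_k-\theta_0\|$ in (13) sum to at most $3C_1\tau\le1/2$. By induction, every inner iterate stays within $\Delta$ of $\theta_0$, and so lies in $\mathcal U$. Summing (13) gives
$$
\|\theta_K-\theta_0-\alpha\beta v\|\le3C_1\tau\Delta+Z,\qquad\|\theta_K-\theta_0\|\le\Delta.
$$
By (8), the gain is at least
$$
\tfrac12\alpha\|v\|^2-\|v\|(3C_1\tau\Delta+Z)-C(m\Delta^2+q).
$$
Since $m\Delta^2\le16\tau\alpha\|v\|^2+8mZ^2$, this proves (14).

*Case $\Delta>\lambda^{-1/2}$.* Here $\Delta>m^{-1/2}$, while $\alpha\|v\|\le2\sqrt2\,\tau m^{-1/2}\le\frac14m^{-1/2}$. Thus $mZ^2\ge1/16$. Also $\alpha\|v\|^2\le4\tau\le1$. For $C\ge36$, the right side of (14) is at most $-2$, and (14) follows from $|J|\le1$.

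### B.4 Averaging the error terms

Let $Q_k=\langle\|G\|^2\rangle_k$ and $\psi(u)=\min\{q/u,m/u^2\}$. On $\mathcal E$, Cauchy–Schwarz gives $W_k^2\le6qQ_k$. Hence
$$
\frac{W_k^2}{\hat d_k}\le\frac{6qQ_k}{\hat d_k},\qquad
\frac{\sqrt m\,W_k}{\hat d_k}\le2\Big(q+\frac{mQ_k}{\hat d_k^2}\Big),\qquad
\frac{mW_k^2}{\hat d_k^2}\le12Q_k\psi(\hat d_k). \tag{15}
$$
The last inequality uses $\hat d_k\ge m/2$ and $q<1$.

Apply Young's inequality to $\|v\|\|\xi_k\|$. For $\|v\|W_k$, use the better of Young's inequality and $\|v\|\le\sqrt{2m}$. With $C$ as in (14) and another universal constant $C'$,
$$
C\|v\|Z\le\tfrac18\alpha\|v\|^2+C'\omega^2\sum_k\alpha_k\big(\|\xi_k\|^2+\min\{W_k^2,\sqrt m\,W_k\}\big).
$$
Also $mZ^2\le C'\omega^2Km\sum_k\alpha_k^2(\|\xi_k\|^2+W_k^2)$. Insert both bounds into (14), and use (15), $\alpha_k\le\eta/\hat d_k\le2\eta/m$, and $K\eta\le1$. On $\mathcal E$,
$$
J(\theta_K)-J(\theta_0)\ge\tfrac18\alpha\|v\|^2-Cq-C\omega^2\eta\sum_k\Big(\frac{\|\xi_k\|^2}m+q+Q_k\psi(\hat d_k)\Big). \tag{16}
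$$

Split the range of $\hat d_k$ into the intervals $[2^{j-1}m,2^jm]$, $j\ge0$. Since $\psi$ decreases, (5) gives
$$
\mathbb E[Q_k\psi(\hat d_k)\mathbf 1_{\mathcal E}]\le\sum_{j\ge0}2^{j+1}m\,\psi(2^{j-1}m)=\sum_{j\ge0}\min\{4q,2^{3-j}\}\le Cq\log(eB).
$$
For the positive term in (16), Cauchy–Schwarz gives
$$
\mathbb E[\mathbf 1_{\mathcal E}/D_k]\ge\mathbb P(\mathcal E)^2/\bar D\ge1/(4\bar D).
$$
The expected loss on $\mathcal E^c$ is at most $6/B\le q$. Combining these estimates,
$$
\mathbb E[J(\theta_K)-J(\theta_0)]\ge\frac{K\eta\|v\|^2}{32\bar D}-Cq-C\omega^2K\eta\,q\log(eB).
$$
By (7) and $H\le\bar D$, we have $\|\nabla J(\theta_0)\|^2/\bar D\le2\|v\|^2/\bar D+48q$. Take total expectations and sum over the $N$ blocks. The total gain is at most two, so dividing by $NK\eta$ proves Theorem B.1. ∎

**Remark (Known entropy).** If $K=1$ and the population denominator $H+\lambda$ is available, there is no floor. Apply (8) with $q=0$, together with $\mathbb E\langle AG\rangle=\beta\nabla J$ and $\mathbb E\|\langle AG\rangle\|^2\le\|\nabla J\|^2+8H/B$. For $\eta$ below a universal constant, this gives $\mathcal S_N\le C(1/(\eta N)+\eta/B)$. Optimizing the step yields $\mathcal O(1/N+1/\sqrt{NB})$.

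## Appendix C. Hard instances for the offset and the floor

Both constructions have a scalar parameter, a binary vocabulary, and $K=1$. All three rules then have feature $G$. We write $\theta_n=\theta_{n,0}$.

### C.1 The logarithmic offset

**Proposition C.1.** Let $M=2$. For every $\eta>0$, there are $\nu>0$ and $T_0$ such that each $T\ge T_0$ admits a one-prompt instance with $R=L=1$ and the following property. For every $0\le\lambda'\le\nu\log T$, the update with denominator $\lambda'+\langle\iota\rangle$ has an initial point for which
$$
\inf_{n\ge1}\ \lim_{B\to\infty}\mathbb E[J'(\theta_n)^2]>0.
$$
In particular, $\mathcal S_N$ admits no bound that vanishes as $N,B\to\infty$.

*Proof.* Since $\eta$ is arbitrary, rescaling allows us to use any universal Lipschitz constant in place of one.

**A building block.** Let $s\ge1$, and let $\chi(\theta)$ satisfy $|\chi|\le2s^2$, $|\chi'|\le Cs$, and $|\chi''|\le C$. Put $\ell=\lceil e^{3s^2}\rceil$ and $z=e^\chi/\ell\le e^{-s^2}$. A *search* with scale $s$ and profile $\chi$ emits at most $\ell$ tokens. Each equals $1$ with probability $1-e^{-z}$, and the search stops successfully at the first $1$.

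The token log probabilities are $-z$ and $\chi-\log\ell+\log((1-e^{-z})/z)$. Their second derivatives are universally bounded, because $z'$ and $z''$ are bounded and $\log((1-e^{-z})/z)$ is smooth on $[0,1]$.

The success probability is $\Phi(\chi)$, where $\Phi(t)=1-\exp(-e^t)$. Write $\phi(t)=\Phi'(t)=\exp(t-e^t)$. There are $\ell$ successful outcomes, each with probability at most $e^{-s^2}$. Therefore
$$
s^2\Phi(\chi)\le\text{entropy of the search}\le1+4s^2\Phi(\chi). \tag{17}
$$

**The instance.** We will choose $\gamma\in(0,1]$ and then $X\ge4$, both depending only on $\eta$. Set
$$
S=\tfrac12\sqrt{\log T},\qquad s=S/X,\qquad w=\gamma/s,\qquad\nu=1/(4X^2).
$$
Thus $\lambda'\le s^2$. Take $T$ large enough that $s\ge1$ and $2\lceil T^{3/4}\rceil\le T$.

Fix a smooth $2\pi$-periodic function $u$ with $u(t)=t$ on $[-\pi/4,5\pi/4]$. Define
$$
u_\pm(\theta)=\pm Su(\pm\theta/S),\qquad\chi_0=S^2\sin(\theta/S),\qquad\chi_\pm=s^2\arctan(u_\pm/s).
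$$
A response consists of two searches. The first has scale $S$ and profile $\chi_0$. The second has scale $s$, with profile $\chi_+$ if the first succeeded and $\chi_-$ otherwise. These profiles satisfy the required bounds with universal constants.

The reward is the second success indicator minus the first. With $P=\Phi(\chi_0)$ and $V_\pm=\Phi(\chi_\pm)$,
$$
J'=PV_+'+(1-P)V_-'-P'(1-V_++V_-). \tag{18}
$$
The instance has period $2\pi S$, and $0\le1-V_++V_-\le2$.

**The gradient is positive for $w\le|\theta|\le\pi S$.** Call the branch whose sign matches that of $\theta$ the leading branch. It has probability at least $1/e$ and profile $\chi=s^2\arctan(\theta/s)$. Its contribution to (18) is at least $V'/e$, where
$$
V'=\frac{s\,\phi(\chi)}{1+\theta^2/s^2}\ge\frac{s\,\phi(\chi)}{1+\pi^2X^2}.
$$
If $|\theta|\ge3\pi S/4$, then $P'\le0$ and $u_+'=u_-'=1$, so the other two terms are nonnegative.

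Now let $w\le|\theta|\le3\pi S/4$. The other branch has probability at most $e\phi(\chi_0)$, while $|V_\pm'|\le Cs$ and $|P'|\le S\phi(\chi_0)$. The other two terms thus have total magnitude at most $CS\phi(\chi_0)$. The numbers $\chi_0$ and $\chi$ have the same sign, and
$$
|\chi_0|-|\chi|\ge(S/4-s)|\theta|\ge(X/4-1)\gamma.
$$
The function $-\log\phi(t)-|t|$ equals $e^t$ for $t\le0$, and equals the positive convex function $e^t-2t$ for $t\ge0$. On either half-line, it decreases by at most one as $|t|$ increases. Hence $\phi(\chi_0)\le e^{2-X\gamma/4}\phi(\chi)$, and the other two terms are at most $CX^3e^{-X\gamma/4}V'$ in magnitude. For sufficiently large $X$,
$$
J'\ge V'/(2e)>0\qquad\text{whenever }w\le|\theta|\le\pi S. \tag{19}
$$

**The update jumps over the remaining interval.** The infinite-batch update is the continuous map
$$
f(\theta)=\theta+\frac{\eta J'(\theta)}{2(H(\theta)+\lambda')}.
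$$
At $-w$ we have $|\chi|\le1$ and $w/s\le1$, so (19) gives $J'(-w)\ge s/C$. Also $P(-w)\le e^{-X\gamma/4}$. By (17), for large $X$,
$$
H(-w)\le2+4s^2+4S^2e^{-X\gamma/4}\le7s^2.
$$
At $w$ we have $P'\ge0$ and $P\ge1/2$. Thus $J'(w)\le Cs$ and $H(w)\ge S^2/2$. For universal constants $C_2,C_3$,
$$
f(-w)\ge-w+\frac\eta{C_2s},\qquad f(w)\le w+\frac{C_3\eta}{X^2s}.
$$
Choose $\gamma=\min\{1,\eta/(4C_2)\}$. Then choose $X$ large enough for the preceding estimates and for $X^2\ge2C_2C_3$. This gives $f(-w)\ge f(w)$.

**A nonconvergent orbit.** Let $\mathcal I=[w,2\pi S-w]$. By periodicity, $f(2\pi S-w)-f(w)\ge2\pi S$, so $f(\mathcal I)$ covers the circle $\mathbb R/2\pi S\mathbb Z$. Taking successive preimages in $\mathcal I$ shows that each compact set $\bigcap_{j\le n}f^{-j}(\mathcal I)$ is nonempty. These sets are nested, so some point has its entire orbit in $\mathcal I$. By (19), $J'$ has a positive minimum there.

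Start the algorithm at that point. On this instance, scores and surprisals are bounded uniformly in $\theta$, and $H$ is bounded away from zero. Chebyshev's inequality and induction show that each $\theta_n$ converges in probability to the corresponding orbit point as $B\to\infty$. Since $J'$ is bounded and continuous, the claim follows. ∎

### C.2 The sampled-token floor

**Proposition C.2.** There are universal constants $\eta_0,C>0$ with the following property. For every $B\ge2$, there is a two-prompt instance with $R=L=1$, $T=2B+1$, and mean response length $3$, on which the update with denominator $\langle|x|\rangle$ satisfies
$$
\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E[J'(\theta_n)^2]\ge\frac1{CB}
$$
for every $M\ge2$, every initial point, and every $0<\eta\le\eta_0$. For $D^{\rm tok}$, this gives $\liminf_N\mathcal S_N=\Omega(1/(B\log B))$.

*Proof.* A common prompt has probability $1-1/B$. Its response is one token, equal to $1$ with probability $\frac12+\frac14\cos\theta$, and the reward is that token.

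A rare prompt has probability $1/B$. Its response is $T$ independent tokens, each equal to $1$ with probability $\frac12+\frac14\sin\theta$, and the reward is their majority.

All token scores are $1$-Lipschitz, because $|1+2t|\le(2+t)^2$ on $[-1,1]$. Write $J=U+V$ for the contributions of the two prompts, including their probabilities. Then
$$
U'=-\frac{1-1/B}4\sin\theta,\qquad
V'=\frac{T\cos\theta}{4B}\binom{2B}B4^{-B}\Big(1-\frac{\sin^2\theta}4\Big)^B.
$$
If $\sin^2\theta\ge1/B$, then $U'^2\ge1/(64B)$. Otherwise, $\binom{2B}B4^{-B}\ge1/(2\sqrt B)$ gives $V'^2\ge1/(CB)$. Hence $U'^2+V'^2\ge1/(CB)$ everywhere.

A batch with $j$ rare prompts has denominator $1+2j$. Conditioning on the prompts shows that the mean update direction is $\widetilde J'$, where
$$
\widetilde J=\beta(w_0U+w_1V),\qquad w_i=\mathbb E\frac1{1+2(Y+i)},\qquad Y\sim{\rm Bin}(B-1,1/B).
$$
We have $w_0-w_1\ge\frac23\mathbb P(Y=0)\ge2/(3e)$. The linear map $(U',V')\mapsto(J',\widetilde J')$ therefore has a universally bounded inverse. For a universal $C_4$,
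$$
J'^2+\widetilde J'^2\ge\frac1{C_4B}\qquad\text{everywhere}. \tag{20}
$$

An objective with horizon $T$ and $R=L=1$ has a $2T$-Lipschitz gradient [1, Lemma B.3]. Applying this to each prompt gives $|\widetilde J''|\le2+2T/B\le7$. The denominator is at least one and $H\le3\log2$, so the update direction has second moment at most $J'^2+C/B$. For $\eta\le\eta_0$, smoothness and (20) give
$$
\mathbb E[\widetilde J(\theta_{n+1})-\widetilde J(\theta_n)]
\ge\eta\,\mathbb E\widetilde J'(\theta_n)^2-C\eta^2\Big(\mathbb EJ'(\theta_n)^2+\frac1B\Big)
\ge\eta\Big(\frac1{2C_4B}-2\,\mathbb EJ'(\theta_n)^2\Big).
$$
The function $\widetilde J$ is bounded. Summing over $n$, dividing by $\eta N$, and letting $N\to\infty$ proves the first claim. Using $D^{\rm tok}$ divides the step by $2\lambda$, and $\bar D^{\rm tok}=6\lambda=\mathcal O(\log B)$, which proves the second. ∎
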